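# REWEIGHT ONE ROLLOUT: A SHORT PROOF OF THE FOLLOW-THE-IMPROVEMENT GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Follow-the-Improvement RL (FIRL) bounds the improvement of a learned policy using two moments of its tracking loss on behavior data. Most of the original proof estimates the divergence between two state occupancies. We show that this step can be omitted. If one rollout is stopped at a geometric time, the shift in expected loss is exactly the *covariance* between the final loss and the product of the action ratios. One application of the Cauchy–Schwarz inequality then gives the theorem, with the same assumptions and constant. The same argument gives the finite-horizon theorem, and an example shows that the covariance bound is sharp.

## 1 INTRODUCTION

A policy is trained on states visited by its predecessor, but its return depends on the states it visits itself. Improvement guarantees must account for this shift. Classical bounds do so through worst-case quantities (Kakade & Langford, 2002; Schulman et al., 2015), as does the tracking bound of Ao et al. (2026). Theorem 1 of the FIRL paper (Anonymous, 2026) charges only for the first two moments of a tracking loss under the behavior distribution. There are two standard ways to describe the shift.

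The first, *reweighting states*, uses ratios of state distributions (Liu et al., 2018). The FIRL proof, the only earlier proof of the theorem that we know, takes this route. State ratios have no simple formula, so it carries a bound on them through each transition and then through the mixture over time.

The second, *reweighting trajectories*, uses the product of action ratios (Precup et al., 2000). This product is explicit, and its second moment grows at most exponentially under a uniform per-step bound (Metelli et al., 2018; Liu et al., 2020). Those two analyses are the closest precedents for our argument. They use the estimate to control the variance of return estimators.

We apply the trajectory weight to the tracking loss, reading the discount as a random stopping time (Puterman, 1994, Section 5.3). Both devices are standard. What we add is that together they remove the occupancy analysis from the FIRL guarantee. This gives:

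- **A short, complete proof.** The theorem follows from one change of measure, one variance computation, and Cauchy–Schwarz (Appendix A.1). No lemma of the FIRL paper and no property of divergences is used.
- **One argument for both horizons.** A uniform stopping time gives the finite-horizon theorem.
- **A tightness check.** Working with trajectories loses nothing in the worst case.

## 2 PRELIMINARIES

**Markov decision processes.** Fix measurable state and action spaces, a transition kernel $P$, a bounded reward $r$, an initial law $d_0$, and a discount $\gamma\in(0,1)$. All functions are measurable. We write $\mathbb E^\pi$ for expectation over a rollout $(s_0,a_0,s_1,\dots)$ of a policy $\pi$.

**Occupancies.** Draw $T$ independently of the rollout, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The discounted occupancy $d_\pi=(1-\gamma)\sum_t\gamma^t\,\mathbb P^\pi(s_t\in\cdot)$ is then the law of $s_T$ under $\pi$.

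**Policy performance.** Let $V_\pi(s)$ be the expected discounted return from $s$. Set $\eta(\pi)=\mathbb E_{d_0}[V_\pi]$ and $A_\pi(s,a)=r(s,a)+\gamma\,\mathbb E[V_\pi(s')\mid s,a]-V_\pi(s)$, so that $\mathbb E_{a\sim\pi}[A_\pi]=0$. The sum $\sum_t\gamma^t\big(r(s_t,a_t)+\gamma V_{\pi_0}(s_{t+1})-V_{\pi_0}(s_t)\big)$ telescopes to the discounted return minus $V_{\pi_0}(s_0)$. Taking $\mathbb E^\pi$ gives the identity of Kakade & Langford (2002):

$$(1-\gamma)\big(\eta(\pi)-\eta(\pi_0)\big)=\mathbb E_{s\sim d_\pi,\,a\sim\pi}[A_{\pi_0}]. \tag{1}$$

## 3 THE GUARANTEE FROM ONE ROLLOUT

### 3.1 Overview

FIRL involves a behavior policy $\pi_0$, a target $\pi^\star$, and a learned policy $\pi_\theta$. The gain of $\pi^\star$ over $\pi_0$ is given by equation 1. By hypothesis, the shortfall of $\pi_\theta$ from $\pi^\star$ is controlled by the mean of a loss $\mathcal L$ under $d_{\pi^\star}$. The task is to replace $d_{\pi^\star}$ by $d_{\pi_0}$ in that mean.

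Run $\pi_0$ until time $T$, and let $W_T$ be the product of the ratios $\pi^\star/\pi_0$ along the way. We will see that

$$\mathbb E_{d_{\pi^\star}}[\mathcal L]-\mathbb E_{d_{\pi_0}}[\mathcal L]=\operatorname{Cov}\big(W_T,\mathcal L(s_T)\big),$$

and that the constant in the theorem bounds the standard deviation of $W_T$.

### 3.2 Target Policy and Tracking Loss

The setting is that of Anonymous (2026). For $\epsilon>0$ and a function $g(s,a)$, the target is $\pi^\star=(1+\epsilon g)\,\pi_0$.

**Assumption 1** (Admissible target)**.** *For each state, with $a\sim\pi_0(\cdot\mid s)$, we have $\mathbb E[g]=0$, $\mathbb E[g^2]\le1$, and $\mathbb E[gA_{\pi_0}]\ge0$. Also, $1+\epsilon g\ge0$ everywhere.*

Since $A_{\pi_0}$ has mean zero under $\pi_0$, equation 1 with $\pi=\pi^\star$ reads

$$(1-\gamma)\big(\eta(\pi^\star)-\eta(\pi_0)\big)=\epsilon\,\mathbb E_{s\sim d_{\pi^\star},\,a\sim\pi_0}[gA_{\pi_0}]. \tag{2}$$

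A state-wise loss $\mathcal L(s)=\mathcal L(\pi^\star,\pi_\theta;s)$ is *certified* with constant $C_{\mathcal L}\ge0$ if

$$(1-\gamma)\big(\eta(\pi^\star)-\eta(\pi_\theta)\big)\le C_{\mathcal L}\,\mathbb E_{d_{\pi^\star}}[\mathcal L]. \tag{3}$$

As in the original statement, this inequality is a hypothesis of the theorem. The loss may be unbounded and may take either sign. We take $\mathbb E_{d_{\pi_0}}[\mathcal L^2]<\infty$, since an infinite penalty makes the guarantee vacuous.

### 3.3 Guarantee from the Tracking Loss

**Assumption 2** (Step size and absolute continuity)**.** *We have $\gamma(1+\epsilon^2)<1$, and $\pi_\theta(\cdot\mid s)\ll\pi_0(\cdot\mid s)$ for all $s$.*

The following theorem is proved in Appendix A.1.

**Theorem 1** (Anonymous, 2026, Theorem 1)**.** *Under Assumptions 1 and 2, every certified loss satisfies*

$$(1-\gamma)\big(\eta(\pi_\theta)-\eta(\pi_0)\big)\ \ge\ \epsilon\,\mathbb E_{s\sim d_{\pi^\star},\,a\sim\pi_0}[gA_{\pi_0}]-C_{\mathcal L}\Big(\mathbb E_{d_{\pi_0}}[\mathcal L]+C_\epsilon\sqrt{\mathbb E_{d_{\pi_0}}[\mathcal L^2]}\Big), \tag{4}$$

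*with $C_\epsilon=\sqrt{\gamma\epsilon^2/(1-\gamma(1+\epsilon^2))}$.*

**Comparison with existing proofs.** The original proof (Anonymous, 2026, Appendix A.3) introduces the state and state–action marginals of both policies at every time. It then proves three inequalities, each by its own Cauchy–Schwarz argument:

1. A common transition kernel does not increase the second moment of a density ratio.
2. The second moment for a mixture over time is at most the mixture of the second moments.
3. The $\chi^2$ divergence controls a change of mean (Hammersley, 1950; Chapman & Robbins, 1951).

One could instead bound the occupancy divergence by quoting the trajectory estimate of Metelli et al. (2018), data processing, and joint convexity. The last two facts are items 1 and 2, so this moves the work into citations.

Our proof needs neither item 1 nor item 2, and it never forms a ratio of state distributions. The reason is that the Cauchy–Schwarz argument behind item 3 works for *any* weight that changes the measure correctly, whether or not it is a function of the state. The state ratio is the conditional expectation of the trajectory weight (Liu et al., 2020; Rowland et al., 2020), and items 1 and 2 serve to control that conditioning. Conditioning on $s_T$ leaves the covariance with $\mathcal L(s_T)$ unchanged, so it can be skipped. The two proofs share the per-step factor $1+\epsilon^2$, its geometric sum, and the final Cauchy–Schwarz step.

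### 3.4 Finite Horizons and Tightness

**Finite horizons.** Suppose the return is an undiscounted sum over $H$ steps. Allow the kernels, policies, $g$, and $\mathcal L$ to depend on time, and let $d_\pi$ be the law of $(s_T,T)$ for an independent $T$ uniform on $\{0,\dots,H-1\}$. The FIRL paper proves a further occupancy lemma for this case. Here only the law of $T$ changes (Appendix A.2).

**Theorem 2** (Anonymous, 2026, Theorem 2)**.** *Let Assumption 1 hold at each state and time, and let equation 3 hold with $1/H$ in place of $1-\gamma$. Then equation 4 holds with $1/H$ in place of $1-\gamma$, and with $C_\epsilon$ replaced by*

$$C_H=\sqrt{\frac{(1+\epsilon^2)^H-1}{H\epsilon^2}-1}.$$

**Tightness.** In a particular MDP, trajectory weights can have much larger variance than state ratios. In the worst case they do not, as the example in Appendix A.3 shows.

**Proposition 1** (Sharp transfer constant)**.** *For each $\gamma\in(0,1)$ and $\epsilon>0$, there are a discounted MDP, a behavior policy, and an admissible target with the following property. The least $C$ such that*

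$$\mathbb E_{d_{\pi^\star}}[f]-\mathbb E_{d_{\pi_0}}[f]\le C\sqrt{\mathbb E_{d_{\pi_0}}[f^2]}\qquad\text{for all real } f\in L^2(d_{\pi_0})$$

*is $C_\epsilon$ if $\gamma(1+\epsilon^2)<1$. Otherwise no finite $C$ exists.*

## 4 CONCLUSION

The FIRL guarantee is a covariance bound for one randomly stopped rollout. Its step-size condition compares two rates. Each step is taken with probability $\gamma$ and multiplies the second moment of the weight by at most $1+\epsilon^2$, so the variance is finite when their product is below one.

**Limitations.** Like the original, the theorem concerns exact expectations and per-state moment conditions, and it does not cover sampling error. Proposition 1 ranges over all square-integrable functions, so particular losses may admit smaller constants.

## A APPENDIX

### A.1 Proof of Theorem 1

*Proof.* Unmarked expectations, variances, and covariances refer to a rollout of $\pi_0$ and the independent time $T$. Set

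$$W_t=\prod_{k<t}\big(1+\epsilon g(s_k,a_k)\big),\qquad W_0=1.$$

*Step 1 (change of measure).* Under a policy $\pi$, the path $(s_0,a_0,\dots,s_t)$ has law $d_0(ds_0)\prod_{k<t}\pi(da_k\mid s_k)\,P(ds_{k+1}\mid s_k,a_k)$. Replacing $\pi_0$ by $\pi^\star$ multiplies this law by $W_t$. Averaging over $T$ gives

$$\mathbb E_{d_{\pi^\star}}[f]=\mathbb E\big[W_T\,f(s_T)\big] \tag{5}$$

whenever $f\ge0$ or $W_Tf(s_T)$ is integrable. In particular, $\mathbb E[W_T]=1$.

*Step 2 (variance).* Given the path up to $s_t$, the next factor $1+\epsilon g(s_t,a_t)$ has mean square at most $1+\epsilon^2$, by Assumption 1. Hence $\mathbb E[W_t^2]\le(1+\epsilon^2)^t$, and by Assumption 2,

$$\operatorname{Var}(W_T)\le\mathbb E\big[(1+\epsilon^2)^T\big]-1=\frac{1-\gamma}{1-\gamma(1+\epsilon^2)}-1=C_\epsilon^2. \tag{6}$$

*Step 3 (Cauchy–Schwarz).* Both $W_T$ and $\mathcal L(s_T)$ are square-integrable, so equation 5 applies to $\mathcal L$ and

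$$\mathbb E_{d_{\pi^\star}}[\mathcal L]-\mathbb E_{d_{\pi_0}}[\mathcal L]=\mathbb E\big[(W_T-1)\,\mathcal L(s_T)\big]\le C_\epsilon\sqrt{\mathbb E_{d_{\pi_0}}[\mathcal L^2]}.$$

Insert this into equation 3 and subtract the result from equation 2. This gives equation 4. □

### A.2 Proof of Theorem 2

*Proof.* The telescoping in Section 2, with no discount and terminal value zero, gives equations 1 and 2 with $1/H$ in place of $1-\gamma$. Repeat Appendix A.1 with $T$ uniform and with $(s_T,T)$ in place of $s_T$. The only computation that changes is equation 6, which becomes

$$\operatorname{Var}(W_T)\le\frac1H\sum_{t=0}^{H-1}(1+\epsilon^2)^t-1=C_H^2. \qquad\square$$

### A.3 Proof of Proposition 1

*Proof.* Put $m=1+\epsilon^2$. Take states $0,1,2,\dots$ and an absorbing state $\bot$, and start at $0$. The action *continue* moves $t$ to $t+1$, and the action *quit* moves to $\bot$. Rewards are zero.

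At every state, let $\pi_0$ continue with probability $1/m$. Set $g=\epsilon$ for continuing and $g=-1/\epsilon$ for quitting. Then $\mathbb E_{\pi_0}[g]=0$ and $\mathbb E_{\pi_0}[g^2]=1$, Assumption 1 holds, and $\pi^\star$ always continues. Thus

$$d_{\pi^\star}(t)=(1-\gamma)\gamma^t,\qquad d_{\pi_0}(t)=(1-\gamma)(\gamma/m)^t.$$

Define $w(t)=m^t$ and $w(\bot)=0$, so that $\mathbb E_{d_{\pi_0}}[w]=1$.

If $\gamma m<1$, Appendix A.1 shows that $C=C_\epsilon$ is valid. The function $f=w-1$ attains it, because $\mathbb E_{d_{\pi_0}}[f]=0$ and $\mathbb E_{d_{\pi^\star}}[f]=\mathbb E_{d_{\pi_0}}[f^2]=C_\epsilon^2$.

If $\gamma m\ge1$, let $f_n$ equal $w$ on $\{0,\dots,n\}$ and zero elsewhere. Then $\mathbb E_{d_{\pi_0}}[f_n]\le1$, while

$$\mathbb E_{d_{\pi^\star}}[f_n]=\mathbb E_{d_{\pi_0}}[f_n^2]=(1-\gamma)\sum_{t=0}^n(\gamma m)^t=:M_n\to\infty.$$

Any valid $C$ is at least $(M_n-1)/\sqrt{M_n}$ for every $n$, so no finite $C$ exists. □
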